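# Optimal Submodular Packing on Randomly Ordered Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Elements arrive in random order, and each must be accepted or rejected on arrival. The accepted set has to satisfy $m$ packing constraints of capacity $B$. For linear objectives, the best possible loss is known to be $\Theta(\sqrt{\log m/B})$. For monotone submodular objectives, the optimal large-capacity ratio was known only for a single cardinality constraint.

We determine it for general packing constraints. Our algorithm PACE runs in polynomial time, makes at most three value queries per element, and has competitive ratio $1-1/e-O(\sqrt{\log(mB)/B})$. For objectives of curvature $c$ the leading term improves to $1-c/e$, so the linear case is included. We also show that no online algorithm, even with unlimited computation, can improve the leading term or, when $B^4\le m\le e^B$, the order of the error. The algorithm extends to arbitrary intersections of knapsacks with $B$-fold matroid unions. A variant achieves ratio $1/e-o(1)$ for non-monotone objectives under the same constraints.

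## 1 Introduction

A summary of a data stream is rarely limited by its size alone. Sensors draw on several budgets, a news digest has quotas on overlapping topics, and a sparsified network has degree bounds. The quality of such a selection is naturally a submodular function, and the limits are packing constraints. Often each decision must also be made immediately and cannot be undone.

Norouzi-Fard et al. (2018) showed that random arrival order helps in streaming submodular maximization. Under a cardinality constraint $k$, their algorithm SALSA varies its acceptance threshold along the stream and beats $1/2$ by a small constant. Agrawal, Shadravan and Stein (2019) and Liu et al. (2021) reached $1-1/e-\delta$, for any fixed $\delta>0$ and large $k$, by keeping a buffer of candidates. Recently, Abdi et al. (2026) attained the optimal limiting ratio $1-1/e$ with irrevocable decisions.

Much less is known for general packing constraints. Normalize them so that an element uses at most one unit of each of $m$ resources and each resource has $B$ units. For a *linear* objective, ratio $1-O(\sqrt{\log m/B})$ is achievable and optimal (Agrawal, Wang and Ye, 2014; Kesselheim et al., 2014). For a *submodular* objective, one can approach $1-1/e$ offline once $B\gg\log m$ (Chekuri et al., 2010). The best online guarantee we know of is $\Omega(d^{-1/(B-1)})$, where $d\le m$ is the column sparsity (Kesselheim and Tönnis, 2017). For large $B$ this is a constant, but it does not approach the offline ratio. Does deciding online cost a constant factor when the objective is submodular and the constraints are general?

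We first state what cannot be done. The curvature $c\in[0,1]$ is defined in Section 2. Linear functions have $c=0$, and $c=1$ covers all monotone submodular functions.

**Theorem 1.1.** *Let $B$ be a sufficiently large integer, let $B^4\le m\le e^B$, and let $c\in[0,1]$. For $m$ knapsack constraints of capacity $B$ and objectives of curvature at most $c$, no online algorithm has competitive ratio above*
$$1-\frac ce-\frac1{25}\sqrt{\frac{\ln m}{B}}.$$
*For a single constraint, no ratio above $1-c/e+O(1/B)$ is possible. Both bounds hold for weighted coverage functions and for algorithms with unlimited time, memory and queries.*

Our main result matches this bound. It also allows constraints that require the solution to split into $B$ independent sets of a matroid. Let $r$ be the number of knapsacks plus the sum of the ranks of the matroids.

**Theorem 1.2 (Main Theorem).** *Consider any system of knapsack and matroid-union constraints of capacity $B\ge2$, and a monotone submodular function of curvature at most $c$. On a randomly ordered stream, PACE irrevocably selects a feasible set $S$ with*
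$$\mathbb E[f(S)]\ \ge\ \Big(1-\frac ce-39\sqrt{\frac{\ln (rB)}{B}}\Big)\,\mathrm{OPT}.$$
*It runs in polynomial time and makes at most three value queries per element.*

For knapsacks we have $r=m$. Throughout the range of Theorem 1.1, the optimal competitive ratio is therefore
$$1-\frac ce-\Theta\Big(\sqrt{\frac{\log m}{B}}\Big).$$
The constant $1-c/e$ is also the best possible *offline* with polynomially many queries (Sviridenko et al., 2017). So once the capacities are large, deciding online costs only a vanishing amount.

The method does not depend on monotonicity.

**Theorem 1.3.** *Under the same constraints, a variant of PACE has competitive ratio $1/e-39\sqrt{\ln(rB)/B}$ for every non-negative submodular function. In expectation, it runs in polynomial time and makes $O(1)$ value queries per element.*

**Applications.** Theorem 1.2 gives ratio $1-1/e-o(1)$ for each of the following problems.

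- The submodular knapsack secretary problem, when every item costs an $o(1)$ fraction of the budget.
- Summarization with quotas on $m$ arbitrarily overlapping groups, when each quota is $\omega(\log m)$.
- Submodular $b$-matching in an $N$-vertex graph or hypergraph whose edges arrive in random order, when $b=\omega(\log N)$.
- Selecting a subgraph that is a union of $B=\omega(\log N)$ forests, subject to polynomially many further budgets of capacity at least $B$.

**Related work.** The submodular secretary problem is due to Bateni et al. (2013) and Gupta et al. (2010). Bateni et al. obtain ratio $\Omega(1/m)$ for $m$ knapsacks. Klimm and Knaack (2026) give the latest constant for one knapsack with no assumption on item sizes. Those results, and that of Kesselheim and Tönnis, also cover small capacities, where our bounds are vacuous. For linear objectives, Kleinberg (2005) treated cardinality constraints and Gujjar et al. (2025) a single matroid union. The closest work is that of Abdi et al. (2026), who also use prices. The limit $1-1/e$ for a cardinality constraint is their result.

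Several of our ingredients have appeared before.

- Agrawal, Shadravan and Stein (2019) and Liu et al. (2021) observed that an element that has never affected an algorithm is still likely to arrive next. The latter also subsample by past acceptance opportunities to handle non-monotone functions.
- Exponential prices for linear packing in random order appear in Agrawal and Devanur (2015) and Gupta and Molinaro (2016).
- Our matroid penalty is related to the water levels of Hathcock et al. (2024).
- Splitting off a linear part is due to Sviridenko et al. (2017), and the time-dependent weight on the remainder to Feldman (2021).

Our contribution is a single score that depends only on the accepted elements and the clock. It accounts for diminishing returns and for all the constraints together, without losing a constant factor.

## 2 Preliminaries

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $S+x=S\cup\{x\}$. We always assume that $f$ is *submodular*: $f(x\mid X)\ge f(x\mid Y)$ whenever $X\subseteq Y$ and $x\notin Y$.

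The function has *curvature at most $c$* if $f(x\mid X)\ge(1-c)f(x)$ for all $x\notin X$. For $c=1$ this is monotonicity. The algorithm is given $c$, and can use $c=1$ for any monotone function. Put
$$\ell(X)=(1-c)\sum_{x\in X}f(x),\qquad g=f-\ell .$$
Then $g$ is monotone and submodular, and $0\le g\le cf$. For non-monotone $f$ we put $\ell=0$ and $g=f$.

The elements arrive in uniformly random order, and $n$ is known. All oracles may be queried only on sets of elements that have arrived. An algorithm has competitive ratio $\alpha$ if its output is always feasible and has expected value at least $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest value of a feasible set. Running times count real arithmetic operations and oracle calls.

### Submodularity under packing constraints

Constraint $j\in[m]$ consists of sizes $a_j(x)\in[0,1]$, revealed on arrival, and a loopless matroid on $V$ with rank function $\rho_j$. Write $a_j(T)=\sum_{x\in T}a_j(x)$. A set $X$ is *$C$-feasible* if
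$$a_j(T)\le C\rho_j(T)\qquad\text{for all } j\in[m]\text{ and } T\subseteq X .$$
*Feasible* means $B$-feasible. Each constraint is of one of two kinds.

- **Knapsack.** The matroid has rank one, so the condition reads $a_j(X)\le B$. A knapsack of larger capacity is scaled down to this form.
- **Matroid union.** The sizes lie in $\{0,1\}$. By Edmonds (1965), the condition says that the elements of $X$ of size one can be partitioned into $B$ independent sets.

The algorithm knows $r=\sum_j\rho_j(V)$; any upper bound may be used in its place. Throughout we set
$$\varepsilon=3\sqrt{\ln(rB)/B},\qquad b=(1-3\varepsilon)B .$$
The error in Theorems 1.2 and 1.3 is $13\varepsilon$, so we may assume $\varepsilon\le1/10$. Then $B\ge600$, $\varepsilon^2B\ge1$, $\varepsilon B\ge2$, and $e^{\varepsilon^2B}=(rB)^9$.

## 3 Overview of PACE

In this section the algorithm receives rough advice about the scale of $f$. Appendix C shows how to obtain it from a short prefix of the stream. Let $U\subseteq V$ be the set of elements that remain to be processed.

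The advice consists of a number $\Gamma\ge0$ and a set $L\subseteq U$ of *large* elements, which are recognized on arrival. All other elements are *small*. The advice is *valid* if $|L|\le\varepsilon B$ and $f(X)\le\Gamma$ for every feasible $X\subseteq U\setminus L$. For example, $(\mathrm{OPT},\emptyset)$ is valid.

**The clock.** The algorithm draws $|U|$ uniform numbers from $[0,1]$ and assigns them, in increasing order, to the arriving elements. The resulting arrival times $t_x$ are independent and uniform.

**The penalty.** We aim to use capacity at the steady rate $b$. The *excess* of a set $S$ over level $\lambda\ge0$ in constraint $j$ is
$$\mathrm{ex}_j(S,\lambda)=\max_{T\subseteq S\setminus L}\big(a_j(T)-\lambda\rho_j(T)\big).$$
It is non-negative, and it vanishes for $\lambda\ge|S|$. With $\tau=2\Gamma(rB)^{-9}$, define the *penalty* and the *score* at time $t$ by
$$P_t(S)=\tau\sum_{j}\int_0^\infty e^{\varepsilon z}\,\mathrm{ex}_j(S,\,1+bt+z)\,dz,\qquad \Phi_t(S)=e^{t-1}g(S)+\ell(S)-P_t(S).$$
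For a knapsack, the penalty grows exponentially with the amount by which the load is ahead of schedule. The *price* and the *surplus* of an element $x\notin S$ are
$$p_t(x,S)=P_t(S+x)-P_t(S)\ge0,\qquad s_t(x,S)=\Phi_t(S+x)-\Phi_t(S).$$

> **Algorithm 1: PACE**
> 1. $S:=\emptyset$
> 2. **for** each element $x$, arriving at time $t$, **do**
> 3. &emsp; **if** $s_t(x,S)>0$ and $S+x$ is feasible **then** $S:=S+x$
> 4. **return** $S$

Like SALSA, this is a threshold rule on marginal gains. Its analysis has three steps.

**Capacity does not run out.** Every increase of the penalty is covered by an increase in value. A set close to infeasibility has penalty at least $2\Gamma$, which the small elements cannot cover. So with valid advice, the feasibility test never rejects anything.

**Time pays for the prices.** While $S$ is unchanged, the penalty falls because the schedule advances. The rate at which it falls is essentially at least the total price of any feasible set, and in particular of an optimal set $O$.

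**Rejected elements leave no trace.** If $o\in O$ has not been accepted, the run looks exactly as it would without $o$. In expectation we may therefore treat all of $O\setminus S$ as arriving at rate at least one, even late in the stream.

Consider $c=1$. Arrivals from $O$ raise the score at rate at least $e^{t-1}(f(O)-f(S))$, less their prices. The falling penalty cancels the prices, and the growing factor $e^{t-1}$ cancels the term with $f(S)$. The remaining rate $e^{t-1}f(O)$ integrates to $(1-1/e)f(O)$. Appendix A gives the full proof.

## 4 Non-Monotone Objectives

When $f$ is not monotone, no element should be accepted with too large a probability. We achieve this by testing each element at a few random moments in the past. Let $S_t$ denote the accepted set at time $t$.

> **Algorithm 2: DAMPED PACE**
> 1. $S:=\emptyset$
> 2. **for** each element $x$, arriving at time $t$, **do**
> 3. &emsp; draw a Poisson process $\Pi_x$ of rate one on $[0,t)$
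> 4. &emsp; **if** $s_t(x,S)>0$, and $s_y(x,S_y)\le0$ for all $y\in\Pi_x$, and $S+x$ is feasible **then** $S:=S+x$
> 5. **return** $S$

**Theorem 4.1.** *With valid advice, DAMPED PACE satisfies $\mathbb E[f(S_1)]\ge(1/e-2\varepsilon)f(O)-\tau rB$ for every feasible $O\subseteq U$.*

*Proof.* We use Lemmas A.1 and A.3 from the appendix. By the first, the feasibility test can be ignored. The second provides a quantity $R_t(S)\ge0$ such that the penalty falls at rate $bR_t(S)$, and every feasible set disjoint from $S$ has total price at most $Be^\varepsilon(R_t(S)+\tau r)$.

Fix $x$, and condition on the times and coins of all other elements. Let $S^x_t$ be the accepted set in the run with $x$ deleted. Let $u(t)$ be the measure of $\{y<t: s_y(x,S^x_y)>0\}$. If $x$ arrives at time $t$ with positive surplus, it is accepted with probability $e^{-u(t)}$. Hence
$$\Pr[x\in S_t]=\int_0^t e^{-u(y)}\,du(y)=1-e^{-u(t)}\le1-e^{-t}. \tag{1}$$
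Moreover, $S_t=S_t^x$ whenever $x\notin S_t$. Removing the conditioning, the expected increase in score caused by $x$ is
$$\int_0^1\mathbb E\big[e^{-u(t)}s_t(x,S^x_t)^+\big]dt=\int_0^1\mathbb E\big[\mathbf 1_{x\notin S_t}\,s_t(x,S_t)^+\big]dt .$$
Between arrivals, the score grows at rate $e^{t-1}f(S_t)+bR_t(S_t)$. Since $\Phi_0(\emptyset)=0$ and $\Phi_1\le f$,
$$\mathbb E[f(S_1)]\ge\int_0^1\mathbb E\Big[e^{t-1}f(S_t)+bR_t(S_t)+\sum_{o\in O\setminus S_t}s_t(o,S_t)^+\Big]dt .$$

Let $\theta=(1-3\varepsilon)e^{-\varepsilon}\in[1-4\varepsilon,1]$. We use $s^+\ge\theta s$, submodularity, and the bound on prices. They show that the sum is at least
$$\theta e^{t-1}\big(f(O\cup S_t)-f(S_t)\big)-b\big(R_t(S_t)+\tau r\big).$$
So the integrand is at least $\theta e^{t-1}\,\mathbb E[f(O\cup S_t)]-\tau rB$.

Buchbinder et al. (2014, Lemma 2.2) show that $\mathbb E[h(X)]\ge(1-p)h(\emptyset)$ if $h$ is non-negative and submodular and the random set $X$ contains each element with probability at most $p$. Together with (1), this gives $\mathbb E[f(O\cup S_t)]\ge e^{-t}f(O)$. The integrand is therefore at least $\theta f(O)/e-\tau rB$. ∎

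## 5 Conclusion

For accept-or-reject packing problems with large capacities, random order lets an online algorithm match the best offline ratio for monotone submodular objectives. This holds at every curvature, and the error has the same order as in the linear case.

Three questions remain open. Our error depends on the number of constraints, whereas for linear objectives it can be bounded in terms of the column sparsity. We do not claim that $1/e$ is optimal for non-monotone objectives. Finally, our argument does not cover requests with several options, as in submodular welfare, because a request served in the wrong way does leave a trace.

## A Analysis of the Algorithm

Sections A.1 and A.2 are deterministic and apply to both algorithms. Section A.3 uses the random order.

### A.1 Feasibility

**Lemma A.1.** *Suppose the advice is valid. In any run of either algorithm on any subset of $U$, if an arriving element $x$ has positive surplus, then $S+x$ is feasible.*

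*Proof.* We maintain two invariants:

1. $P_t(S)\le f(S\setminus L)$.
2. $S\setminus L$ is $(1-\varepsilon)B$-feasible.

They hold initially. The passage of time only lowers the penalty, and adding a large element affects neither invariant.

Let a small element $x$ have positive surplus, and put $S'=(S\setminus L)+x$. We have $0\le p_t(x,S)<e^{t-1}g(x\mid S)+\ell(x)$. Also $g(x\mid S)\ge0$: in the monotone case $g$ is monotone, and otherwise $\ell=0$ and the preceding inequality applies. Therefore $p_t(x,S)<f(x\mid S)\le f(x\mid S\setminus L)$, and
$$P_t(S+x)<f(S')\le f(S\setminus L)+f(x)\le2\Gamma. \tag{2}$$
This gives the first invariant for $S+x$.

Suppose the second fails, so that $a_j(T)>(1-\varepsilon)B\rho_j(T)$ for some $j$ and some $T\subseteq S'$. Then $T$ is nonempty and $\rho_j(T)\ge1$. For $0\le z\le\varepsilon B$ we have $1+bt+z\le(1-\varepsilon)B-1$, so $\mathrm{ex}_j(S+x,1+bt+z)\ge1$. Hence
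$$P_t(S+x)\ge\tau\,\frac{e^{\varepsilon^2B}-1}{\varepsilon}\ge\tau e^{\varepsilon^2B}=2\Gamma,$$
which contradicts (2).

So $S+x$ satisfies the second invariant whether $x$ is small or large. Every nonempty $T\subseteq S+x$ then has $a_j(T)\le(1-\varepsilon)B\rho_j(T)+|L|\le B\rho_j(T)$. ∎

### A.2 The price of a feasible set

Fix $S$, and let $D_j(\lambda)\subseteq S\setminus L$ attain the maximum that defines $\mathrm{ex}_j(S,\lambda)$. The next lemma shows that only the elements spanned by these dense sets are charged.

**Lemma A.2.** *For $\lambda\ge1$ and $x\notin S$,*
$$\mathrm{ex}_j(S+x,\lambda)-\mathrm{ex}_j(S,\lambda)\le a_j(x)\cdot\mathbf 1\big[x\in\mathrm{span}_j\,D_j(\lambda-1)\big].$$

*Proof.* We omit the index $j$. Deleting $x$ from a set lowers $a-\lambda\rho$ by at most $a(x)$, so the left side is at most $a(x)$.

Let $D=D(\lambda-1)$, and suppose $x\notin\mathrm{span}\,D$. Take any $T\subseteq S\setminus L$, and put $\Delta=\rho((T\cup D)+x)-\rho(D)\ge1$. The optimality of $D$ gives
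$$a(T\setminus D)\le(\lambda-1)\big(\rho(T\cup D)-\rho(D)\big)\le(\lambda-1)\Delta .$$
Since $a(x)\le1\le\Delta$, we get $a(T\setminus D)+a(x)\le\lambda\Delta$. Submodularity of $\rho$ gives $\Delta\le\rho(T+x)-\rho(T\cap D)$. Combining the two,
$$a(T+x)-\lambda\rho(T+x)\le a(T\cap D)-\lambda\rho(T\cap D)\le \mathrm{ex}(S,\lambda).$$
So adding $x$ does not raise the excess. ∎

Define
$$R_t(S)=\tau\sum_j\int_0^\infty e^{\varepsilon z}\rho_j\big(D_j(1+bt+z)\big)\,dz\ \ge0 .$$

**Lemma A.3.** *For fixed $S$ we have $\frac{d}{dt}P_t(S)=-bR_t(S)$. If $Y$ is $C$-feasible and disjoint from $S$, then*
$$\sum_{x\in Y}p_t(x,S)\le Ce^{\varepsilon}\big(R_t(S)+\tau r\big).$$

*Proof.* The function $\mathrm{ex}_j(S,\cdot)$ is a maximum of finitely many affine functions. Away from its breakpoints, its slope is $-\rho_j(D_j(\lambda))$. Differentiating under the integral gives the first claim.

For any set $D$, the $C$-feasibility of $Y$ gives $a_j(Y\cap\mathrm{span}_jD)\le C\rho_j(D)$. By Lemma A.2,
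$$\sum_{x\in Y}p_t(x,S)\le C\tau\sum_j\int_0^\infty e^{\varepsilon z}\rho_j\big(D_j(bt+z)\big)\,dz .$$
The range $z\le1$ contributes at most $C\tau e^\varepsilon r$. The range $z>1$ contributes exactly $Ce^\varepsilon R_t(S)$. ∎

### A.3 The value of the solution

We now consider PACE with valid advice. Fix a feasible set $O\subseteq U$, and let $O_t=\{o\in O:t_o>t\}$. Put $C_t=(\sqrt{1-t}+\varepsilon)^2B$.

**Lemma A.4.** *For each fixed $t$, the set $O_t$ is $C_t$-feasible with probability at least $1-B^{-2}$.*

*Proof.* Fix $j$, and let $O^j=\{o\in O:a_j(o)>0\}$. It suffices to show that $a_j(F\cap O_t)\le C_t\rho_j(F)$ for every nonempty $F$ with $F=O^j\cap\mathrm{span}_jF$.

There are at most $(rB)^k$ such sets of rank $k$. Indeed, a knapsack has at most one. For a matroid union, $|O^j|\le rB$, and $F$ is determined by any of its bases.

If $F$ has rank $k$, then $a_j(F\cap O_t)$ is a sum of independent $[0,1]$-valued variables with mean at most $\mu=(1-t)Bk$. By Bernstein's inequality, it exceeds $(\sqrt\mu+\sqrt y)^2$ with probability at most $e^{-y}$. For $y=\varepsilon^2Bk$ this threshold equals $C_tk$. The total failure probability is at most $m\sum_{k\ge1}(rB)^{k}(rB)^{-9k}\le B^{-2}$, since $m\le r$. ∎As before, let $S_t^x$ be the accepted set at time $t$ in the run with $x$ deleted.

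**Lemma A.5.** *Let $\psi\ge0$ be a set function that vanishes on all sets containing $x$. Then*
$$\mathbb E\big[\mathbf 1_{t_x>t}\,\psi(S_t)\big]=(1-t)\,\mathbb E[\psi(S^x_t)]\ \ge\ (1-t)\,\mathbb E[\psi(S_t)].$$

*Proof.* The set $S_t^x$ is independent of $t_x$, and it equals $S_t$ when $t_x>t$. This gives the equality. More generally, $S_t=S_t^x$ whenever $x\notin S_t$. So $\psi(S_t)\le\psi(S_t^x)$ in every outcome. ∎

**Theorem A.6.** *With valid advice, PACE satisfies $\mathbb E[f(S_1)]\ge(1-c/e-9\varepsilon)f(O)-\tau rB$.*

*Proof.* Between arrivals, the score grows at rate $e^{t-1}g(S_t)+bR_t(S_t)$. By Lemma A.1, the arrival of $x$ raises it by exactly $s_{t_x}(x,S^x_{t_x})^+$. We keep only the jumps caused by $O$, integrate over their arrival times, and apply the equality in Lemma A.5. Since $\Phi_0(\emptyset)=0$ and $\Phi_1\le f$, this gives
$$\mathbb E[f(S_1)]\ge\int_0^1\mathbb E\Big[e^{t-1}g(S_t)+bR_t(S_t)+\frac1{1-t}\sum_{o\in O_t}s_t(o,S_t)^+\Big]dt. \tag{3}$$

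*Gains.* Fix an order on $O$, and let $O_{<o}$ be the set of predecessors of $o$. Put $\gamma_o(S)=g(o\mid S\cup O_{<o})$. This quantity lies between $0$ and $g(o\mid S)$, and it vanishes if $o\in S$. Also $\sum_{o\in O}\gamma_o(S)=g(O\mid S)$, which lies between $g(O)-g(S)$ and $g(O)$. Define
$$Z_t=\sum_{o\in O_t}\big(e^{t-1}\gamma_o(S_t)+\ell(o)\big).$$
Then $0\le Z_t\le f(O)$. Applying Lemma A.5 to each $\gamma_o$ gives
$$\mathbb E[Z_t]\ge(1-t)\Big(e^{t-1}\big(g(O)-\mathbb E[g(S_t)]\big)+\ell(O)\Big). \tag{4}$$

*Prices.* Let $\mathcal G_t$ be the event of Lemma A.4, and put $\kappa_t=be^{-\varepsilon}/C_t$. Note that $\kappa_t\le1/(1-t)$ and $\kappa_t\le\varepsilon^{-2}$. On $\mathcal G_t$ we apply Lemma A.3 to $Y=O_t$. In every outcome we obtain
$$\frac1{1-t}\sum_{o\in O_t}s_t(o,S_t)^+\ \ge\ \kappa_t\mathbf 1_{\mathcal G_t}\sum_{o\in O_t}s_t(o,S_t)\ \ge\ \kappa_t\mathbf 1_{\mathcal G_t}Z_t-b\big(R_t(S_t)+\tau r\big). \tag{5}$$
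By Lemma A.4, removing the indicator from the right side changes its expectation by at most $\varepsilon^{-2}B^{-2}f(O)\le\varepsilon f(O)$.

*Combining the bounds.* Let $\theta_t=(1-t)\kappa_t\le1$, and substitute (4) and (5) into (3). The terms with $R_t$ cancel, and $\mathbb E[g(S_t)]$ has the non-negative coefficient $(1-\theta_t)e^{t-1}$. So the integrand in (3) is at least
$$\theta_t\big(e^{t-1}g(O)+\ell(O)\big)-\varepsilon f(O)-\tau rB .$$
We have
$$\theta_t=(1-3\varepsilon)e^{-\varepsilon}\Big(1+\frac{\varepsilon}{\sqrt{1-t}}\Big)^{-2}\ge1-4\varepsilon-\frac{2\varepsilon}{\sqrt{1-t}},$$
so $\int_0^1(1-\theta_t)\,dt\le8\varepsilon$. Therefore
$$\mathbb E[f(S_1)]\ge(1-1/e)g(O)+\ell(O)-9\varepsilon f(O)-\tau rB .$$
Finally, $(1-1/e)g(O)+\ell(O)=f(O)-g(O)/e\ge(1-c/e)f(O)$. ∎

### A.4 Proof of the main theorem

We prove Theorems 1.2 and 1.3 together. Let $\alpha=1-c/e$ or $\alpha=1/e$, respectively.

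The complete algorithm draws a number from $\mathrm{Bin}(n,\varepsilon)$ and rejects that many initial elements. They form a sample $A$ that contains each element independently with probability $\varepsilon$. Given $A$, the set $U=V\setminus A$ arrives in uniformly random order. The algorithm computes advice from $A$ as in Appendix C, and then runs Algorithm 1 or 2 on $U$. The feasibility test keeps the output feasible even if the advice is invalid.

By Lemma C.2, the advice is valid with probability at least $1-2\varepsilon$, and we always have $\tau rB\le8(rB)^{-6}\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$.

Let $O$ be an optimal set. Submodularity gives $f(O\setminus A)\ge\sum_{o\in O\setminus A}f(o\mid O_{<o})$, so $\mathbb E[f(O\setminus A)]\ge(1-\varepsilon)\mathrm{OPT}$. Also $f(O\setminus A)\le\mathrm{OPT}$. Hence
$$\mathbb E\big[\mathbf 1_{\text{valid}}\,f(O\setminus A)\big]\ge(1-3\varepsilon)\,\mathrm{OPT}.$$
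For each sample that yields valid advice, we apply Theorem A.6 or Theorem 4.1 to $O\setminus A$. The expected value of the output is at least
$$\alpha(1-3\varepsilon)\,\mathrm{OPT}-10\varepsilon\,\mathrm{OPT}\ \ge\ (\alpha-13\varepsilon)\,\mathrm{OPT}.$$

It remains to bound the resources. A sampled element costs three value queries. For a later element $x$, PACE queries only $f(x)$ and $f(S+x)$. DAMPED PACE makes at most one further query in expectation.

For a knapsack, the penalty has a closed form. For a matroid union, $\mathrm{ex}_j(S,\cdot)$ is convex and piecewise linear with at most $\rho_j(V)+1$ pieces. A value and a slope can be found by one submodular minimization, and all the pieces by repeatedly intersecting supporting lines. This gives the penalty and the feasibility test in polynomial time. ∎

## B Impossibility Result

We prove Theorem 1.1. The construction uses groups whose members are rarely valuable, as in the lower bound of Babaioff et al. (2007). Here the groups are hidden in both the objective and the constraints.

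**The instance.** Let $k=2B$ and $q=k^{-3}$. There are $G=k^{3k+1}$ groups of $k$ elements each, so $n=k^{3k+2}$. Each element is independently *live* with probability $q$. If $X$ contains $n_i(X)$ live elements of group $i$, set
$$f(X)=c\Big(1-\prod_{i=1}^G\Big(1-\frac{n_i(X)}k\Big)\Big)+(1-c)\sum_{i=1}^G\frac{n_i(X)}k .$$
The expression in the outer parentheses is the fraction of $[k]^G$ covered by $X$, where the $y$-th element of group $i$, if live, covers the points whose $i$-th coordinate is $y$. Thus $f$ is a weighted coverage function. A live element has value $1/k$ and all its marginal gains are at least $(1-c)/k$. Other elements are worthless. So the curvature is at most $c$.

In the first constraint every element has size $1/2$. Feasible sets therefore have at most $k$ elements and value at most $1$. For each other constraint and each group, independently, a uniformly random half of the group has size $1$ and the rest has size $0$.

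Every group is feasible, and a fully live group has value $1$. Such a group exists with probability at least $1-e^{-Gq^k}=1-e^{-k}$. Hence $\mathbb E[\mathrm{OPT}]\ge1-e^{-k}$.

**Claim B.1.** *With probability at least $1-1/k$, the live elements accepted by an online algorithm lie in distinct groups.*

*Proof.* Give the algorithm the groups, the sizes and the arrival order in advance, and reveal whether an element is live when it arrives. This information determines the answer to every permitted query.

Whenever the algorithm accepts an element, the later elements are still independently live with probability $q$. So a later member of the same group is live with probability at most $kq$. There are at most $k$ acceptances, and $k^2q=1/k$. ∎

Let $d=\lfloor\frac14\sqrt{B\ln m}\rfloor$. In the range of the theorem, $1\le d\le B/4$.

**Claim B.2.** *With probability at least $1-1/k$, every feasible set whose elements lie in distinct groups has at most $k-d$ elements.*

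*Proof.* Put $h=B+1-d\in[3B/4,B]$, and fix $2h$ elements from distinct groups. Their loads in the $m-1$ random constraints are independent $\mathrm{Bin}(2h,1/2)$ variables. Each load equals $h+d=B+1$ with probability
$$2^{-2h}\binom{2h}{h}\prod_{i=1}^d\frac{h-d+i}{h+i}\ \ge\ \frac{(1-d/h)^d}{2h+1}\ \ge\ \frac{e^{-2d^2/h}}{3B}\ \ge\ \frac{m^{-1/6}}{3B}.$$
The set is therefore feasible with probability at most $\exp(-m^{5/6}/(6B))\le\exp(-B^{7/3}/6)$.

There are at most $n^{k}=\exp(O(B^2\log B))$ such sets. For large $B$, with probability at least $1-1/k$ none of them is feasible. It remains to note that $2h-1\le k-d$. ∎

*Proof of Theorem 1.1.* A set of $y$ live elements from distinct groups has value
$$\varphi(y)=c\big(1-(1-1/k)^y\big)+(1-c)y/k .$$
We have $\varphi(k)\le1-c/e+1/k$. Also $\varphi(y+1)-\varphi(y)\ge1/(ek)$ for $0\le y<k$, because $(1-1/k)^{k-1}\ge1/e$. By the two claims, the expected value of any algorithm is at most
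$$\varphi(k-d)+\frac2k\ \le\ 1-\frac ce-\frac1{8e}\sqrt{\frac{\ln m}{B}}+O\Big(\frac1B\Big).$$
An $\alpha$-competitive algorithm has expected value at least $\alpha(1-e^{-k})$. Since $8e<25$, the first bound follows for large $B$.

For the second bound, keep only the first constraint. Claim B.1 then limits the expected value to $\varphi(k)+1/k$. ∎

## C Removing the Assumption that Advice Is Given

This appendix applies to every non-negative submodular $f$. A single element may carry almost all of $\mathrm{OPT}$, so a sample cannot estimate $\mathrm{OPT}$ itself. We instead estimate the optimum over all but a few elements, and declare the exceptions large.

The estimator combines the self-scaling threshold of Kuhnle (2021) with the two disjoint solutions of Han et al. (2020). Let $\sigma(x)=\max_ja_j(x)$, and extend $\sigma$ additively to sets. Every feasible $X$ has $\sigma(X)\le rB$, and every $X$ with $\sigma(X)\le B$ is feasible.

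> **Algorithm 3: Computing the advice**
> 1. $Q_1:=Q_2:=\emptyset$, $\ v:=0$, $\ \mu:=0$
> 2. **for** each element $x$ of the sample $A$ **do**
> 3. &emsp; $\mu:=\max(\mu,f(x))$
> 4. &emsp; choose $i\in\{1,2\}$ maximizing $f(x\mid Q_i)$
> 5. &emsp; **if** $f(x\mid Q_i)\ge\sigma(x)\,v$ **then** $Q_i:=Q_i+x$ and $v:=f(Q_1)+f(Q_2)$
> 6. **return** $\Gamma=(rB)^2v$, and call a later element $x$ large if $f(x)>\mu$

**Lemma C.1.** *At the end, $v\le4\,\mathrm{OPT}$, and $f(X)\le2(1+\sigma(X))\,v$ for every $X\subseteq A$.*

*Proof.* The value $v$ never decreases. Let $Q$ be the shortest suffix of the sequence of inserted elements with $\sigma(Q)\ge1$, or the whole sequence if there is no such suffix. Then $\sigma(Q)\le2$, so $Q$ is feasible.

Let $v_0$ be the value of $v$ just before $Q$ was inserted. Either $v_0=0$, or $v\ge(1+\sigma(Q))v_0\ge2v_0$. Submodularity gives $v-v_0\le f(Q\cap Q_1)+f(Q\cap Q_2)\le2\,\mathrm{OPT}$. This proves the first claim.

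For the second, an element $x\in A$ that was never inserted has $f(x\mid Q_1)\le\sigma(x)v$. For $x\in Q_2$, the gain $f(x\mid Q_1)$ is at most the non-negative increase that $x$ caused in $f(Q_2)$. Thus
$$f(X\cup Q_1)\le f(Q_1)+f(Q_2)+\sigma(X)v=(1+\sigma(X))v,$$
and the same bound holds for $Q_2$. Since $Q_1$ and $Q_2$ are disjoint, submodularity and non-negativity give $f(X)\le f(X\cup Q_1)+f(X\cup Q_2)$. ∎

In particular, $\mu\le4v$, and $f(X)\le4rBv$ for every feasible $X\subseteq A$.

**Lemma C.2.** *The advice always satisfies $\Gamma\le4(rB)^2\,\mathrm{OPT}$. It is valid with probability at least $1-2\varepsilon$.*

*Proof.* The first claim follows from Lemma C.1.

Let $H$ consist of the $\min(n,\lfloor\varepsilon B\rfloor)$ elements of largest singleton value. Let $\nu$ be the largest singleton value outside $H$, with $\nu=0$ if $H=V$. If $H\ne V$, the sample misses $H$ with probability at most $e^{-\varepsilon^2B/2}\le\varepsilon$. So with probability at least $1-\varepsilon$ we have $\mu\ge\nu$. In that case $L\subseteq H$, and hence $|L|\le\varepsilon B$.

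Let $O^*$ be a most valuable feasible subset of $V\setminus H$, and put $W=f(O^*)$. Order $O^*$, and let $w(o)=f(o\mid O^*_{<o})$. These weights sum to $W$. They lie in $[0,\nu]$, since deleting an element from $O^*$ cannot increase its value. We distinguish two cases, which do not depend on the sample.

*Case $W\le4\nu/\varepsilon^2$.* When $\mu\ge\nu$, we have $W\le16v/\varepsilon^2$.

*Case $W>4\nu/\varepsilon^2$.* The sum $w(O^*\cap A)$ has mean $\varepsilon W$ and variance at most $\varepsilon\nu W$. By Chebyshev's inequality, it is at least $\varepsilon W/2$ with probability at least $1-\varepsilon$. Since $w(O^*\cap A)\le f(O^*\cap A)\le4rBv$, we then have $W\le8rBv/\varepsilon$.

Thus, with probability at least $1-2\varepsilon$, we have $|L|\le\varepsilon B$, and every feasible set $X$ of small elements satisfies
$$f(X)\le f(X\setminus H)+|H|\,\mu\le\Big(\frac{16}{\varepsilon^2}+\frac{8rB}{\varepsilon}+4\varepsilon B\Big)v\le(rB)^2v=\Gamma .$$
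The last inequality uses $\varepsilon^{-2}\le B$, $\varepsilon\le1/10$ and $B\ge600$. ∎
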